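# Lower bounds for positive definite completion over directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David and Rajaratnam showed that polynomially many arithmetic operations decide whether a partial matrix can be completed to a covariance or inverse covariance matrix of the Gaussian model on a given directed acyclic graph (DAG). They suggested attacking undirected completion problems by looking for an acyclic orientation over which the covariance completion exists. We determine the complexity of these problems for rational input.

Deciding whether such an orientation exists is NP-complete when only two entries above the diagonal are unspecified. On graphs of maximum degree six it is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$. It stays NP-hard there when a well-conditioned positive definite completion is supplied and the answer is stable under small constant perturbations of the entries. For a given DAG, both completion problems are polynomial-time equivalent to PosSLP. Finally, we show unconditionally that the exact covariance completion, its inverse and its determinant can require exponentially many digits, even with at most two parents per vertex.

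## 1 Introduction

A partial matrix is a symmetric array in which the diagonal and some other entries are prescribed. The prescribed off-diagonal positions are the edges of a graph $\mathcal G$. For instance,

$$\begin{pmatrix}1&4/5&?\\4/5&1&4/5\\?&4/5&1\end{pmatrix}$$

is a partial matrix over the path $1-2-3$. An acyclic orientation $\mathcal D$ of $\mathcal G$ is called a DAG version of $\mathcal G$. One may ask for a completion that is the covariance matrix of a Gaussian Bayesian network on $\mathcal D$. For $1\to2\to3$ the missing entry must be $16/25$, and the result is positive definite. For $1\to2\leftarrow3$ it must be $0$, and the result is not.

By a theorem of Grone et al. [9], the chordal graphs are exactly those over which all partial positive definite matrices have positive definite completions. Ben-David and Rajaratnam [3] proved the directed analog, with perfect DAGs in place of chordal graphs. For an arbitrary DAG they gave two completion procedures, one for covariance matrices and one for their inverses, each using polynomially many arithmetic operations. These procedures are applied to Bayesian inference in [2].

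No comparable procedure is known for a general undirected graph. For this reason [3, §4] raises the problem of deciding whether a partial matrix can be completed over *some* DAG version of $\mathcal G$. The four-cycle is treated there by enumeration, which produces a matrix that has a positive definite completion although every DAG version fails.

In this paper we show how far these methods can be improved.

- **Choosing a DAG version is hard as soon as the graph can be non-chordal.** The problem is NP-complete with two unspecified entries above the diagonal (Theorem 4.1). By contrast, Laurent [12] proved that undirected semidefinite completion takes polynomial time whenever a fixed number of extra edges makes the graph chordal.
- **Enumeration is essentially optimal on sparse graphs.** In maximum degree six the problem is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete (Theorem 4.2). Even a version with a constant gap is NP-hard, and under the exponential time hypothesis it has no $2^{o(p)}$ algorithm on $p$ vertices (Theorem 4.3).
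- **For a given DAG, exact completion is as hard as general exact arithmetic.** Each of the two decision problems takes polynomial time on a Turing machine if and only if PosSLP does (Theorems 3.1 and 3.2).
- **The covariance completion can be exponentially large.** This holds for its bit length and for its algebraic degree, with no complexity assumption (Theorem 5.1).

We know of no earlier lower bounds for these problems. The nearest hardness results concern semidefinite completion with a rank constraint [7], recognition of moral graphs [17], and score-based learning of Bayesian networks [6]. Our simulation of arithmetic by layers of scaled gates follows the PosSLP reductions of Tarasov and Vyalyi [15] and of Etessami and Yannakakis [8]. Reading a computation from the leading term in a small parameter is an idea from approximate algebraic complexity [4]. The new ingredients are gates made from DAG completions, and a four-cycle that forces orientations.

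In §2 we recall the two procedures and the complexity classes. We treat a given DAG in §3 and the choice of a DAG version in §4. The unconditional bounds are in §5.

## 2 Preliminaries

### 2.1 Graphs and partial matrices

Let $\mathcal G$ be a graph on a set $V$ of $p$ vertices, and let $\Gamma$ be a partial matrix over $\mathcal G$. We call the off-diagonal entries of $\Gamma$ its *weights*. It is *partial positive definite* if all its fully specified principal submatrices are positive definite.

For a DAG version $\mathcal D$ of $\mathcal G$, let $\mathrm{pa}(j)$ be the set of parents of $j$. The DAG is *perfect* if any two parents of a vertex are adjacent. As in [3], $\mathrm{PD}_{\mathcal D}$ is the set of positive definite covariance matrices of Gaussian distributions that are Markov with respect to $\mathcal D$, and $\mathrm P_{\mathcal D}$ is the set of their inverses.

**Definition 2.1.** A DAG version $\mathcal D$ is *admissible* for $\Gamma$ if $\Gamma$ can be completed in $\mathrm{PD}_{\mathcal D}$.

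### 2.2 The two completion procedures

We use the following two results of [3].

*Completion in $\mathrm P_{\mathcal D}$* [3, Proposition 3.2]. Start from $A=\Gamma$ and visit children before parents. At the vertex $k$, stop if the pivot $A_{kk}$ is not positive. Otherwise subtract $A_{ik}A_{jk}/A_{kk}$ from every specified entry $A_{ij}$ with $i,j\in\mathrm{pa}(k)$, including the diagonal ones. A completion exists if and only if the procedure never stops. This is the incomplete Cholesky factorization IC(0) of [14].

*Completion in $\mathrm{PD}_{\mathcal D}$* [3, Proposition 3.3]. Visit parents before children. At the vertex $j$, put

$$P=\mathrm{pa}(j),\qquad \gamma_j=\Gamma_{P,j},\qquad \beta_j=\Sigma_P^{-1}\gamma_j,\qquad R_j=\gamma_j^{\top}\Sigma_P^{-1}\gamma_j .$$

Stop if $R_j\ge\Gamma_{jj}$. Otherwise set $\Sigma_{jj}=\Gamma_{jj}$, and set $\Sigma_{ij}=\Sigma_{i,P}\beta_j$ for all earlier $i$. The DAG is admissible if and only if the procedure never stops, and then $\Sigma$ is the unique completion.

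Equivalently, $\Sigma$ is the covariance matrix of the variables $X_j=\beta_j^\top X_P+Z_j$, where the noises $Z_j$ are independent with variances $\Gamma_{jj}-R_j$. In particular $\det\Sigma=\prod_j(\Gamma_{jj}-R_j)$.

Suppose $j$ has two parents, of unit variance and covariance $x$, joined to it by weights $a$ and $a'$. Then

$$R_j=\frac{a^2+a'^2-2aa'x}{1-x^2}.\tag{2.1}$$

On a three-vertex path with unit diagonal, the two ends get covariance $0$ if the middle vertex is a child of both. In the other three orientations they get the product of the two weights.

**Lemma 2.1.** *Suppose that $\mathcal G$ has maximum degree at most four, and that $\Gamma$ has unit diagonal and weights of modulus at most $1/100$. Then every DAG version is admissible, the off-diagonal entries of its completion have modulus at most $1/100$, and*

$$\|\gamma_j\|_2^2/1.03\ \le\ R_j\ \le\ \|\gamma_j\|_2^2/0.97 .$$

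*Proof.* Assume the entry bound for the vertices preceding $j$. The absolute row and column sums of $\Sigma_P-I$ are then at most $0.03$. This gives the bounds on $R_j$, so $R_j<1$. It also gives $\|\beta_j\|_1\le0.04/0.97<1$, so the new entries $\Sigma_{i,P}\beta_j$ with $i\notin P$ obey the entry bound. The entries with $i\in P$ are weights. ∎

### 2.3 Complexity notions

Inputs are rational and written in binary. Hardness always refers to polynomial-time many-one reductions.

A *program* with Boolean inputs $b=(b_1,\dots,b_n)$ has registers $y_0=1$, $y_1=b_1,\dots,y_n=b_n$. Each later register is the sum, difference or product of two earlier ones, and some registers are designated as outputs. PosSLP asks whether the single output of a program without inputs is positive.

Allender et al. [1] proved that $\mathrm P^{\mathrm{PosSLP}}$ consists exactly of the languages decidable in polynomial time by a machine with unit-cost exact field operations, sign tests and rational constants. PosSLP lies in the counting hierarchy ([1]; see also [13]) and is not known to lie in NP. Bürgisser and Jindal [5] give conditional evidence that it is intractable.

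The next lemma is a routine arithmetization.

**Lemma 2.2.** *Given a program whose outputs are odd for every $b\in\{0,1\}^n$, it is $\mathrm{NP}^{\mathrm{PosSLP}}$-hard to decide whether some $b$ makes all outputs positive.*

*Proof.* Fix a clocked nondeterministic oracle machine and an input. By padding, assume that the machine always asks the same number of queries, and that these are well-formed programs of one length whose output is the last register.

Let $b$ list the nondeterministic choices and guessed answers $\alpha_l\in\{0,1\}$. In polynomial time we can build a Boolean circuit that computes from $b$ the acceptance bit $\alpha_0$ and, for each query, the bits $e^\circ_{kij}$ indicating that its $k$-th instruction is $y_i\circ y_j$. Replace AND and NOT by $xx'$ and $1-x$, and evaluate each query by

$$y_k=\sum_{i,j<k}\ \sum_{\circ\in\{+,-,\times\}}e^\circ_{kij}\,(y_i\circ y_j).$$

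Let $N_l$ be the value of the $l$-th query. Output $2\alpha_0-1$ and all the numbers $(2\alpha_l-1)(2N_l-1)$. These are odd. They are all positive exactly when the guesses are correct and the machine accepts. ∎

## 3 The completion problem for a given DAG

### 3.1 Computing signs with approximate gates

The gates that we shall build do not multiply exactly. We first show that their leading terms suffice.

**Definition 3.1.** A *gate system* consists of real rational functions $f_1,f_2,g_+,g_-,q$ that are holomorphic and of modulus at most $1$ on the closed unit disc or bidisc. We require that $q>0$ on $(0,1]$ and that, for some $\kappa_1,\kappa_2,\kappa_3>0$,

$$f_i(x)=\kappa_1x+O(x^2),\qquad g_\pm(x,x')=\kappa_2(x\pm x')+O(|x|^2+|x'|^2),\qquad q(x)=\kappa_3x^2+O(x^3).$$

A *network* acts on a list of *wires*, each carrying a value. It may create a wire of value $0$, discard a wire, or apply one of the following gates.

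- A *copy* replaces a wire $x$ by two wires $f_1(x)$ and $f_2(x)$.
- A *sum* replaces two wires $x,x'$ by one wire $g_\pm(x,x')$.
- A *square* replaces a wire $x$ by $q(x)$.

The wires that remain at the end are the outputs.

**Proposition 3.1.** *Fix a gate system and $\xi\in(0,1/2]$. Given a program whose outputs are nonzero for every $b\in\{0,1\}^n$, one can construct in polynomial time a network with the following property. For every $b$, on the inputs $\xi,\xi b_1,\dots,\xi b_n$ its outputs have the same signs as those of the program.*

*Proof.* First take the inputs $z,zb_1,\dots,zb_n$, with $z$ a complex variable. Say that a list of wires *represents* an integer vector $(a_i)$ at scale $(\kappa,d)$ if the values are $\kappa a_iz^d+O(z^{d+1})$. The inputs represent $(1,b)$ at scale $(1,1)$, and a zero wire represents $0$ at every scale.

We use layers in which every wire passes through a gate of the same kind.

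- A copy layer duplicates the entries and changes the scale to $(\kappa_1\kappa,d)$.
- A sum layer adds or subtracts disjoint pairs and changes the scale to $(\kappa_2\kappa,d)$.
- A square layer squares the entries and changes the scale to $(\kappa_3\kappa^2,2d)$.

Suppose that $M(y_0,\dots,y_k)$ is represented, where $M$ is a positive integer. With $O(\log(k+2))$ copy layers we obtain all the copies needed for the next instruction, and we discard the others.

For an instruction $y_i\pm y_j$, use one sum layer, in which one copy of each old register is paired with a zero wire. For an instruction $y_iy_j$, use a sum layer, a square layer and a sum layer, according to

$$(y_i+y_j)^2-(y_i-y_j)^2=4y_iy_j,\qquad (y_0+y_l)^2-(y_0-y_l)^2=4y_l .$$

In both cases a positive integer multiple of $(y_0,\dots,y_{k+1})$ is represented. The resulting network has polynomial size. Let $L$ be its number of layers.

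Put $\kappa_0=\min(\kappa_1,\kappa_2,\kappa_3,1/2)$. By induction the final scale has $\kappa\ge\kappa_0^{2^L-1}$. For fixed $b$, the wire corresponding to a program output $a\ne0$ carries

$$F(z)=\kappa Maz^d+\sum_{j>d}c_jz^j .$$

The function $F$ is holomorphic and bounded by $1$ on the unit disc, so $|c_j|\le1$ by Cauchy's estimate. For $0<z\le1/2$ the tail therefore has modulus at most $2z^{d+1}$. If also $z<\kappa/2$, then $F(z)$ has the sign of $a$.

Finally, put $K$ square gates in front of each input. Since $q(0)=0$, they turn $\xi,\xi b_i$ into $z,zb_i$ with $z=q^{\circ K}(\xi)>0$. The Schwarz lemma gives $|q(x)|\le|x|^2$, so $z\le2^{-2^K}$. Thus $K=L+O(1)$ suffices. ∎

### 3.2 Completion in $\mathrm P_{\mathcal D}$

**Theorem 3.1.** *Deciding whether $\Gamma$ can be completed in $\mathrm P_{\mathcal D}$ is PosSLP-hard and belongs to $\mathrm P^{\mathrm{PosSLP}}$. Hardness holds for DAGs of bounded degree and entries from a fixed finite set.*

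*Proof.* Membership follows from §2.2 and [1].

For hardness, realize a wire of value $x\in[-1,1]$ as a vertex $v$ whose pivot is $2-x$. Vertices are visited in order of creation, so all edges point from newer to older vertices. Put

$$\psi(x)=\frac1{2-x}-\frac12=\frac{x}{4-2x},$$

and note that $|\psi|\le1/2$ on the unit disc. A new wire $j$ starts with $\Gamma_{jj}=2$ and can be linked to $v$ in two ways.

A *positive link* is an edge $\{v,j\}$ of weight $1$, together with an increase of $\Gamma_{jj}$ by $1/2$. It contributes $\psi(x)$ to the value of $j$.

A *negative link* uses two new non-adjacent vertices $i,i'$, created just before $j$. Join $v$ to $i,i',j$ with weight $1$, set

$$\Gamma_{ii}=\Gamma_{i'i'}=\Gamma_{ij}=\Gamma_{i'j}=3/2,$$

and increase $\Gamma_{jj}$ by $5/2$. After $v$ is visited, the four displayed entries equal $1-\psi(x)>0$. The visits to $v,i,i'$ therefore subtract

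$$\tfrac12+\psi(x)+2(1-\psi(x))=\tfrac52-\psi(x)$$

from $A_{jj}$. So this link contributes $-\psi(x)$ to the value of $j$.

A new wire without links has value $0$. Two positive links out of one wire give a copy with $f_1=f_2=\psi$. Two links into one wire give $g_\pm(x,x')=\psi(x)\pm\psi(x')$. For a square, use a positive and a negative link to produce $w=\psi(x)$ and $-w$, and then apply $g_+$. This gives

$$q(x)=\psi(w)+\psi(-w)=\frac{w^2}{4-w^2}.$$

Every triangle of the resulting graph lies inside one negative link, so no other off-diagonal entry is ever updated. These functions form a gate system, and all pivots so far are positive.

Given a PosSLP instance with value $N$, apply Proposition 3.1 to $2N-1$ with $\xi=1/2$. The input wire is a vertex with diagonal entry $3/2$. Join the output wire, of value $x$, by a negative link to a last vertex whose diagonal entry starts from $0$ instead of $2$. Its pivot is $\psi(x)$, which is positive exactly when $N>0$. ∎

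### 3.3 Completion in $\mathrm{PD}_{\mathcal D}$

Here we store numbers as unspecified covariances. The difficulty is that two direct copies of a random variable are correlated, and these correlations would enter later regressions. We avoid this by passing to sums and differences.

For the rest of the paper put

$$\eta=\frac{200}{20001}<\frac1{100},\qquad \xi=\frac{\eta^2}4 .$$

This choice makes $1-2\eta^2=(19999/20001)^2$ a rational square, which is needed in §4.

All diagonal entries in this subsection are $1$. A wire is a pair of vertices $(u,v)$, and its value is $\Sigma_{uv}$. We maintain the invariant that *vertices in different wires of the current list are uncorrelated*.

**Lemma 3.1.** *The gate system*

$$f_1(x)=\frac{2\eta^7x}{1+\eta^2x},\quad f_2(x)=\frac{2\eta^7x}{1-\eta^2x},\quad g_\pm(x,x')=\eta^2(x\pm x'),\quad q(x)=\frac{4\eta^{11}x^2}{1-\eta^4x^2}$$

*can be realized by adding a bounded number of vertices per gate, with weights $\pm\eta$. Each new vertex has at most two parents and, in any network, degree at most four. Each vertex of a wire entering a gate acquires one child.*

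*Proof.* Two new sources form a wire of value $0$.

For a sum of $(u,v)$ and $(u',v')$, add a child of $u,u'$ with weights $\eta,\eta$, and a child of $v,v'$ with weights $\eta,\pm\eta$. Each child has uncorrelated parents, so its regression coefficients equal its weights. The two children have covariance $\eta^2(x\pm x')$.

Next we *split* a wire $(u,v)$ of value $x$. Add two sources $s,s'$ and the following six vertices.

| vertex | parents | weights |
|---|---|---|
| $w$ | $u,\ s$ | $\eta,\ \eta$ |
| $w'$ | $v,\ s'$ | $\eta,\ \eta$ |
| $c_\pm$ | $w,\ w'$ | $\eta,\ \pm\eta$ |
| $d_\pm$ | $s,\ s'$ | $\eta,\ \pm\eta$ |

Then $\Sigma_{ww'}=\eta^2x$, and so

$$X_{c_\pm}=\frac{\eta\,(X_w\pm X_{w'})}{1\pm\eta^2x}+Z_{c_\pm},\qquad X_{d_\pm}=\eta\,(X_s\pm X_{s'})+Z_{d_\pm}.$$

We have $\Sigma_{ws}=\Sigma_{w's'}=\eta$ and $\Sigma_{ws'}=\Sigma_{w's}=0$, and all variances are $1$. Hence both of $X_w+X_{w'}$ and $X_s+X_{s'}$ are uncorrelated with both of $X_w-X_{w'}$ and $X_s-X_{s'}$. It follows that $(c_+,d_+)$ and $(c_-,d_-)$ are mutually uncorrelated wires, with values

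$$S_\pm(x)=\frac{2\eta^3}{1\pm\eta^2x}.$$

In a sum or a split, each new variable is a linear combination of the incoming variables and new noises. It is therefore uncorrelated with all other wires, and the invariant is preserved.

To copy $x$, split it, split a zero wire, and form

$$f_1(x)=g_-\big(S_+(0),S_+(x)\big),\qquad f_2(x)=g_-\big(S_-(x),S_-(0)\big).$$

To square $x$, copy it and form $q(x)=g_-(f_2(x),f_1(x))$. The degree bounds follow from the construction. ∎

We realize each input wire $(u,v)$ by an *input path* $u-m-v$ with both weights $\eta/2$. Its value is $0$ in the orientation $u\to m\leftarrow v$, and $\xi$ in the other three. By Lemma 2.1, the completion procedure never stops in a network built this way.

**Theorem 3.2.** *Deciding whether $\Gamma$ can be completed in $\mathrm{PD}_{\mathcal D}$ is PosSLP-hard and belongs to $\mathrm P^{\mathrm{PosSLP}}$. Hardness holds for DAGs of in-degree at most two and degree at most four, with unit diagonal and weights from a fixed finite set.*

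*Proof.* Membership again follows from §2.2 and [1].

Given a PosSLP instance with value $N$, realize the network that Proposition 3.1 provides for $2N-1$, orienting its input path as $u\leftarrow m\to v$. The output wire has a value $x$ with $|x|\le1/100$. Give its two vertices a common child $j$, with weights $3/5$ and $4/5$. By (2.1),

$$R_j<1\iff 1-\tfrac{24}{25}x<1-x^2\iff x>0\iff N>0. \qquad ∎$$

**Remark 3.1.** Two parents are necessary. A DAG of in-degree at most one is perfect, so by [3, Theorem 4.1] it is admissible exactly when $\Gamma$ is partial positive definite.

**Remark 3.2.** Theorems 3.1 and 3.2 concern exact decisions, and their instances lie extremely close to the boundary of the completable set. The hardness in Theorem 4.3 below survives perturbations of constant size.

## 4 Completion over some DAG version of a graph

We now study the *version problem*: given $\Gamma$ over an undirected graph $\mathcal G$, decide whether some DAG version is admissible. It belongs to $\mathrm{NP}^{\mathrm{PosSLP}}$, because one can guess the orientation and apply Theorem 3.2.

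### 4.1 Two unspecified entries

If at most one entry above the diagonal is unspecified, then $\mathcal G$ is chordal and has a perfect DAG version. By [3, Theorem 4.1], the version problem then amounts to testing at most two matrices for positive definiteness. The next case is already hard.

**Theorem 4.1.** *The version problem is NP-complete for rational partial matrices with exactly two unspecified entries above the diagonal, even if a positive definite completion is supplied.*

*Proof.* For a given orientation the procedure computes only two new entries, each from one linear system. All numbers therefore have polynomial length, and the problem is in NP.

We reduce from Subset Sum. Let $a_1,\dots,a_m$ be positive integers with total $N$, and let the target be an integer $t$ with $1\le t\le N$. Put

$$\varepsilon=\frac1{20N},\qquad x_\pm=\varepsilon^2\left(t\pm\tfrac12\right),\qquad h(x)=\frac{5-4x}{1-x^2}.$$

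Then $0<x_-<x_+<1/200$. The function $h$ is strictly decreasing on $(-1,1/2]$, and $4.9<h(x)<5.1$ for $|x|\le1/200$.

The vertices are $u,v,u',v'$ and those of $S=\{s_1,\dots,s_m\}$. The unspecified positions are $\{u,v\}$ and $\{u',v'\}$. Set

$$\Gamma_S=I,\qquad \Gamma_{s_iu}=\varepsilon a_i,\qquad \Gamma_{s_iv}=-\varepsilon,\qquad \Gamma_{s_iu'}=\Gamma_{s_iv'}=0 .$$

Choose the other specified entries so that, for any completion $\Sigma$, the Schur complement of $\Sigma_S$, in the order $u,v,u',v'$, is

$$\begin{pmatrix}1&x&1&1\\x&1&2&-2\\1&2&h(x_-)&y\\1&-2&y&h(-x_+)\end{pmatrix},\qquad x=\Sigma_{uv}+\varepsilon^2N,\quad y=\Sigma_{u'v'} .$$

Thus $\Gamma_{uu}=1+\varepsilon^2\sum a_i^2$ and $\Gamma_{vv}=1+m\varepsilon^2$, and both are at most $1+1/400$.

Eliminating $u,v$ shows that $\Sigma\succ0$ if and only if $|x|<1$ and

$$\begin{pmatrix}h(x_-)-h(x)&y+\dfrac3{1-x^2}\\[2mm] y+\dfrac3{1-x^2}&h(-x_+)-h(-x)\end{pmatrix}\succ0.\tag{4.1}$$

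The blocks of $\Sigma$ on $V\setminus\{v'\}$ and $V\setminus\{u'\}$ are both positive definite exactly when $|x|<1$ and both diagonal entries in (4.1) are positive. By the monotonicity of $h$, this means

$$x_-<x<x_+ .\tag{4.2}$$

Those diagonal entries are then smaller than $0.2$, so $\Sigma\succ0$ also requires

$$-3.3<y<-2.7.\tag{4.3}$$

The choice $x=\varepsilon^2t$, $y=-3/(1-x^2)$ gives the positive definite completion that we supply.

Suppose that a DAG version is admissible, and list its vertices with parents first. Consider the last of $u,v,u',v'$ in this list.

Assume first that it is $u$ or $v$. The parents of the later of $u',v'$ then consist of a subset of $S$ and at most one of $u,v$. The procedure gives $y=0$, $y=1/\sigma$ or $y=-4/\sigma$, where $\sigma\in[1,1+1/400]$ is the conditional variance of $u$ or $v$ given that subset. Each possibility contradicts (4.3).

So the last of the four is $u'$ or $v'$. The parent set $P$ of the later of $u,v$ consists of a subset of $S$ and at most one of $u',v'$. Hence $\Gamma_P$ is diagonal, and the procedure gives

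$$x=\varepsilon^2\sum_{s_i\notin P}a_i+e,\qquad e\in\left\{0,\ \frac2{h(x_-)},\ -\frac2{h(-x_+)}\right\}.$$

The first term lies in $[0,1/400]$, and $|e|>1/3$ unless $e=0$. So (4.2) forces $e=0$ and $\sum_{s_i\notin P}a_i=t$.

Conversely, suppose $\sum_{i\in T}a_i=t$. Direct all edges forward along the order

$$(s_i)_{i\notin T},\quad u,\quad v,\quad (s_i)_{i\in T},\quad u',\quad v' .$$

The procedure gives $x=\varepsilon^2t$, so (4.2) holds. Every set $\mathrm{pa}(j)\cup\{j\}$ omits $u'$ or $v'$, and hence carries a positive definite block. The procedure therefore never stops. ∎

### 4.2 Forcing an orientation

Theorem 4.1 uses a dense graph and long numbers. To remove both features, we show how to impose an upper bound on $R_v$ at any chosen vertex $v$. All diagonals in this subsection equal $1$.

**Lemma 4.1.** *Let $\mathcal G$ be the union of two graphs with exactly one common vertex $r$. A DAG version of $\mathcal G$ is admissible if and only if both its restrictions are admissible and their values at $r$ satisfy $R_r^{(1)}+R_r^{(2)}<1$. In that case every other vertex $v$ has the same $R_v$ as in the restriction containing it.*

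*Proof.* Run the three procedures along one order. We claim that, until one of them stops, the entries within each part agree with those computed for that part alone.

At a vertex $v\ne r$, all parents lie in the part of $v$. So $R_v$ and the new entries within that part depend only on earlier entries within it.

The vertices preceding $r$ in the two parts depend on disjoint sets of noises, and are therefore uncorrelated. Hence $\Sigma_{\mathrm{pa}(r)}$ is block diagonal and $R_r=R_r^{(1)}+R_r^{(2)}$. The covariances of $r$ with the earlier vertices of each part are unchanged. This proves the claim and the lemma. ∎

**Lemma 4.2.** *Let $0<\theta\le1/10$. Give the four-cycle $r,v_1,v_2,v_3$ the weights*

$$\Gamma_{rv_1}=\alpha=\tfrac35\sqrt{1-\theta},\qquad \Gamma_{v_1v_2}=\tfrac9{10},\qquad \Gamma_{v_2v_3}=\tfrac89,\qquad \Gamma_{v_3r}=0 .$$

*Then some DAG version is admissible, and every admissible version has $R_r=1-\theta$.*

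*Proof.* Note that $\alpha^2\ge0.324$. List the vertices with parents first, and distinguish cases by the last one. The other three form a path, so (2.1) applies.

- If $v_2$ is last, its parents are uncorrelated in every orientation of that path. So $R_{v_2}=0.81+64/81>1$.
- If $v_1$ is last, its parents are likewise uncorrelated. So $R_{v_1}=\alpha^2+0.81>1$.
- Suppose $v_3$ is last. If $v_1$ is a child of both $r$ and $v_2$, then again $R_{v_1}>1$. Otherwise $\Sigma_{rv_2}=0.9\alpha$, and $R_{v_3}=(64/81)/(1-0.81\alpha^2)>0.79/0.74>1$.
- Suppose $r$ is last. If $v_2$ is a child of both $v_1$ and $v_3$, then again $R_{v_2}>1$. Otherwise the path is completed with $\Sigma_{v_1v_3}=4/5$, and $R_r=\alpha^2/(1-16/25)=1-\theta$. ∎

To *cap* a vertex $r$ at $\theta$ means to attach this four-cycle at $r$. By Lemmas 4.1 and 4.2, a cap imposes exactly the condition $R_r<\theta$, where $R_r$ is computed in the graph without caps. The weights are rational when $1-\theta$ is a rational square. We use only such $\theta$, which are dense in $(0,1/10]$.

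Now take a network over the gates of Lemma 3.1. Declare each input to be either *fixed*, with value $\xi$, or *free*, with value $\xi b_i$. Realize the network as in §3.3. For each output wire add a *test vertex*, which is a common child of its two vertices with weights $\eta,\eta$.

Call the underlying undirected graph the *core*. It satisfies the hypotheses of Lemma 2.1. Call its edges of weight $\pm\eta$ *heavy*. Each heavy edge has an intended direction, and the other edges belong to input paths.

For $k\in\{0,1,4,8\}$ fix a cap value $\theta_k$ with

$$k\xi/0.97<\theta_k<(k+1)\xi/1.03 .\tag{4.4}$$

Fix one further cap value $\theta_*$. Cap the core as follows.

| vertex | cap |
|---|---|
| vertex of a gate or zero wire, with $d$ intended parents | $\theta_{4d}$ |
| end of an input path | $\theta_1$ |
| middle of a fixed input path | $\theta_0$ |
| middle of a free input path | none |
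| test vertex | $\theta_*$ |

Let $\Gamma$ be the resulting partial matrix. Its graph has maximum degree at most six and size linear in that of the network. Its weights lie in a fixed finite set.

**Proposition 4.1.**

*(a) $\Gamma$ has an admissible DAG version if and only if, for some $b$, every output $x$ of the network satisfies $2\eta^2/(1+x)<\theta_*$.*

*(b) One can compute in polynomial time a positive definite completion of $\Gamma$ whose condition number is bounded independently of the network.*

*Proof.* (a) An admissible version exists if and only if some DAG version of the core respects all the caps. In any DAG version of the core, $\|\gamma_v\|_2^2/\xi$ is an integer. Each heavy incoming edge contributes $4$ to it, and each other incoming edge contributes $1$. By Lemma 2.1 and (4.4),

$$R_v<\theta_k\iff\|\gamma_v\|_2^2/\xi\le k .$$

Suppose the caps $\theta_k$ are respected. Then no vertex has more heavy incoming edges than intended. This includes the test vertices, which have only two edges in the core. The total number of heavy edges is fixed, so every vertex has exactly the intended number.

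The reversed heavy edges thus form a subgraph of the intended DAG in which each vertex has equal in-degree and out-degree. A nonempty subgraph of this kind contains a directed cycle. Hence no heavy edge is reversed.

The middle of each fixed input path is a source, so that wire has value $\xi$. The orientation therefore realizes the network for some $b$. Conversely, every $b$ arises from an orientation that respects the caps $\theta_k$. By (2.1), the test vertex of an output $x$ has $R=2\eta^2/(1+x)$, which proves (a).

(b) Let $B$ be the core matrix with zeros in the unspecified positions, so that $0.96I\preceq B\preceq1.04I$. For each of the finitely many cap values, fix a rational positive definite completion of its four-cycle, which exists by Lemma 4.2.

Give the core variables covariance $B$. Generate the three other variables of each cap from its vertex $r$, using their conditional distribution in the fixed completion and independent noises. The resulting covariance matrix completes $\Gamma$. It has the form $TBT^\top+W$, where $T$ and $W\succeq0$ do not depend on $B$.

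It therefore lies between $0.96$ and $1.04$ times $TT^\top+W$. The latter matrix is block diagonal, with positive definite blocks from a fixed finite list. ∎

### 4.3 Graphs of bounded degree

Call a family of instances *bounded* if it has the following properties:

- the graphs have maximum degree at most six;
- the diagonals are $1$, and the weights come from a fixed finite set of rationals;
- each instance comes with a positive definite completion, and these have uniformly bounded condition numbers.

The undirected completion problem is trivial for such a family.

**Theorem 4.2.** *The version problem is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete, even on a bounded family.*

*Proof.* Membership was noted above. Given a program as in Lemma 2.2, build the network of Proposition 3.1, with one fixed input and $n$ free inputs. Apply Proposition 4.1 with $\theta_*=2\eta^2$, for which $1-\theta_*$ is a rational square. The condition in part (a) then says that all outputs are positive. ∎

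In the next theorem, the distance between two partial matrices over $\mathcal G$ is the largest absolute difference of corresponding specified entries.

**Theorem 4.3.** *There are a constant $\delta>0$ and a bounded family on which it is NP-hard to distinguish the following two cases.*

*(i) One DAG version is admissible for all partial matrices within distance $\delta$ of $\Gamma$.*

*(ii) No partial matrix within distance $\delta$ of $\Gamma$ has an admissible DAG version.*

*Under the exponential time hypothesis, they cannot be distinguished in time $2^{o(p)}$.*

*Proof.* Start from a formula with $m$ clauses of at most three literals, in which every variable occurs at most three times. There is a linear-size reduction from 3-SAT to this case [16]. So it is NP-hard, and by the sparsification lemma [10] the hypothesis excludes time $2^{o(m)}$.

For each variable, copy a free input $\xi b_i$ and a separate fixed input. The wires

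$$f_1(\xi b_i)\qquad\text{and}\qquad g_-\big(f_2(\xi),f_2(\xi b_i)\big)$$

encode its two literals: each is positive when the literal is true and zero otherwise. Copy gates preserve this encoding, and $g_+$ computes disjunction. We obtain a network of size $O(m)$ and bounded depth, with one output for each clause.

Since the depth is bounded, the output values lie in a fixed finite set. Let $\mu$ be its least positive element, and fix a cap value with

$$2\eta^2/(1+\mu)<\theta_*<2\eta^2 .$$

By Proposition 4.1, $\Gamma$ has $O(m)$ vertices, and it has an admissible version exactly when the formula is satisfiable. It remains to find $\delta$, independent of the formula, such that perturbations of size $\delta$ do not change the set of admissible versions.

Admissibility is invariant under positive diagonal congruence. We may therefore restore the unit diagonal, changing each weight by $O(\delta)$. For small $\delta$, Lemma 2.1 still applies to the core, because $\eta<1/100$. Three kinds of comparison determine admissibility.

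First, all inequalities in the proof of Lemma 4.2 are strict, and only finitely many weighted four-cycles occur. So the same versions of each cap remain admissible, and their values $R_r$ tend uniformly to $1-\theta$ as $\delta\to0$.

Second, the comparisons with the caps $\theta_k$ use only Lemma 2.1, the at most four weights at a vertex, and the strict inequalities (4.4). For small $\delta$, the same orientations of the core pass them.

Third, in each of these orientations a test vertex $j$ has a bounded number of ancestors. The value $R_j$ depends continuously on the weights among $j$ and its ancestors, and on nothing else. Only finitely many such weighted DAGs occur before perturbation, and in each of them $R_j\ne\theta_*$.

A single $\delta>0$ thus preserves all the comparisons. ∎

**Remark 4.1.** Enumeration matches this lower bound up to the constant in the exponent. In a bounded family there are at most $2^{3p}$ orientations. Each new entry is computed from boundedly many earlier ones by boundedly many operations, so the maximum bit length grows by at most a constant factor per vertex. The total time is $2^{O(p)}$.

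## 5 The size of the completion, its inverse and its determinant

The exponential growth allowed for in Remark 4.1 does occur. This limits both the formulas for the inverse and determinant in [3, §5] and explicit criteria by polynomial inequalities, such as those for the four-cycle in [3, Example 4.2].

**Theorem 5.1.** *For every $k\ge1$ there is a DAG $\mathcal D$ with $\Theta(k)$ vertices, in-degree at most two, degree at most four and bounded bandwidth, together with a partial matrix $\Gamma$ with unit diagonal and weights $\pm\eta$, such that the following hold.*

*(a) $\Gamma$ has a completion $\Sigma\in\mathrm{PD}_{\mathcal D}$. An entry of $\Sigma$, an entry of $\Sigma^{-1}$ and $\det\Sigma$ each have a reduced denominator with $\Omega(2^k)$ binary digits.*

*(b) An entry of the completion is a rational function of degree $2^k$ in one of the weights. Every circuit of binary field operations computing this function has depth at least $k$.*

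*(c) Every quantifier-free description, by polynomial equations and inequalities, of the partial matrices completable in $\mathrm{PD}_{\mathcal D}$ uses a polynomial of degree at least $2^k$.*

*Proof.* Start with a wire consisting of one directed edge of weight $t=\eta$, and apply $k$ square gates from Lemma 3.1. The last wire has value $x=q^{\circ k}(t)$, so

$$0<x\le\eta^{2^k}<2^{-6\cdot2^k}.$$

Give its two vertices a common child $j$ with weights $\eta,\pm\eta$, the sign to be chosen below. Then $R_j=2\eta^2/(1\pm x)$. The completion exists by Lemma 2.1. Numbering the vertices gate by gate gives bounded bandwidth.

(a) Two distinct rationals with denominators $D$ and $D'$ differ by at least $1/(DD')$. Comparing $x$ with $0$ proves the claim for $\Sigma$.

The entry $(\Sigma^{-1})_{jj}=1/(1-R_j)$ differs from the fixed rational $1/(1-2\eta^2)$ by a nonzero amount smaller than $x$. This proves the claim for $\Sigma^{-1}$.

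Finally, $\det\Sigma=(1-R_j)\det\Sigma_{V\setminus\{j\}}$. The second factor lies in $(0,1]$ and does not depend on the sign. The two signs thus give distinct determinants that differ by at most $4\eta^2x/(1-x^2)<x$. One of them has denominator greater than $2^{3\cdot2^k}$, and we choose that sign.

(b) Let $t$ vary in $(0,1/100)$. Since $q$ has degree two, $x(t)=q^{\circ k}(t)$ has degree $2^k$. The depth bound follows by Kung's argument [11]: a field operation at most doubles the largest degree present.

(c) Let $\Gamma_{jj}=s$ vary as well. For $0<t<1/100$, a completion exists exactly when

$$s>\frac{2\eta^2}{1\pm x(t)}=\frac{U(t)}{W(t)},$$

where $U$ and $W$ are coprime and $\max(\deg U,\deg W)=2^k$.

Restrict a given description to the $(t,s)$-plane. At every boundary point, some polynomial that is not identically zero on this plane must vanish. One such polynomial therefore vanishes at infinitely many points of the curve $sW(t)=U(t)$. The polynomial $sW(t)-U(t)$ is irreducible and so divides it. Its degree is thus at least $2^k$. ∎

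**Remark 5.1.** For a perfect DAG the regression coefficients are computed directly from $\Gamma$, so the completion has polynomial bit length. Its completable set is described by minors of degree at most $p$. Theorem 5.1 shows that both bounds become exponential for general DAGs, already for banded ones with two parents per vertex.
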